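# WHEN CAUSAL STRUCTURE CALIBRATES ITS OWN TESTS: REFERENCE-FREE ERROR RATES FROM ONE ANSWER PER PAIR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auditor receives noisy answers to conditional-independence (CI) questions over many causal tasks. It never sees a correct answer, each question has its own unknown sensitivity and specificity, and no pair of variables is tested twice in a task. We ask whether the error rates can still be recovered. For DAG-generated truths on $n\ge4$ variables we prove that they are globally identified, even with latent and selection variables and with at most one conditioning variable per test. It suffices that the tests be informative and that every DAG with at most three edges have positive probability. When all conditioning sets are available, the distribution of tasks over Markov equivalence classes is identified too. Gaussian structure is strictly weaker: generically it determines every specificity but leaves exactly one free scalar per pair. We prove this for all regular Gaussians at conditioning order one, and for weakly correlated Gaussians at every order. These families need a second source on all $\binom n2$ pairs, whereas DAGs need none. We also give a finite-sample rate.

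## 1 INTRODUCTION

Suppose six laboratories study four biomarkers, with one laboratory responsible for each pair. They take part in many studies, each with its own causal structure. In a study, a laboratory tests its pair once, under an assigned conditioning set, and reports Yes or No. Its error rates depend on the conditioning set, and it may even have the two answers reversed. Nobody repeats its test or learns the right answer. If it rarely reports independence, the reason may be that independence is rare or that its test often misses it. *Can causal structure alone tell these explanations apart, and does that take more than Gaussian structure?*

Anonymous (2027) introduced reference-free causal auditing and showed that DAG structure can stand in for replicated answers when sources reverse their answers deterministically. For stochastic errors, their Proposition 3 gives generic local identifiability on three variables, with four channel parameters and all six CI questions answered independently in every task. They leave global identifiability, query-dependent errors and estimation rates open. Their stochastic result also cannot distinguish DAGs from Gaussians, which have the same CI profiles on three variables.

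Independence between two tests of the same pair is hard to justify, since such tests often use nearly the same statistic. We therefore allow only one test per pair in each task. This hides the familiar CI axioms from any single task: contraction, intersection and singleton transitivity each mention some pair twice. Calibration nevertheless remains possible, in two stages. Identities shared by DAGs and Gaussians reduce the ambiguity to one scalar per pair. Four-variable rules that hold for DAGs, but fail for Gaussians, then determine those scalars. Our contributions are:

- **Global causal calibration.** DAG structure identifies every error rate under an explicit positivity condition, with no exceptional parameter set and no label switching. Four variables are necessary.
- **Exact Gaussian ambiguity.** Under the same interface, Gaussian structure leaves a $\binom n2$-dimensional family of error rates. Removing it requires replicating every pair.
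- **Estimation and the independent-error model.** We obtain a uniform parametric rate, and we strengthen the identification result of Anonymous (2027) from generic and local to global at every informative interior point.

## 2 RELATED WORK

Estimating error rates without labels classically relies on several conditionally independent measurements of one latent label (Dawid & Skene, 1979; Hui & Walter, 1980). Allman et al. (2009) give general results on generic identifiability up to label switching. Closer to our setting are restricted latent class models (Xu, 2017; Gu & Xu, 2020) and probabilistic knowledge structures (Heller, 2017), in which only certain patterns of ideal responses are feasible. We borrow from Xu the device of affinely recentering response moments. These analyses concern items answered together with conditionally independent errors. Here, two questions about the same pair are never observed together. Platanios et al. (2017) use logical constraints to estimate classifier accuracy, which is the closest precedent for the overall idea.

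In causal discovery, the coherence of test results has been used to detect errors without ground truth (Faltenbacher et al., 2025). Faller & Janzing (2026) argue that useful redundancy comes from graphical assumptions rather than from the laws of probability. Our separation supports that view with an identification theorem. Mazaheri et al. (2025) study dependence among CI tests.

Our graphical lemmas use standard collider reasoning (Spirtes et al., 2000; Claassen & Heskes, 2011). The Gaussian argument uses realizations near the identity matrix (Lněnička & Matúš, 2007; Boege, 2022) and a cycle argument of the kind in Sullivant (2009). What is new is their use in determining which error rates can be identified.

## 3 PROBLEM SETUP

Let $V$ contain $n\ge3$ variables and fix $1\le r\le n-2$. The query set $Q=Q_{n,r}$ consists of the statements $(ij|K)$, meaning $X_i\perp\!\!\!\perp X_j\mid X_K$, with $K\subseteq V\setminus\{i,j\}$ and $|K|\le r$. A *profile* $Y\in\{0,1\}^Q$ has $Y_q=1$ when $q$ holds. We identify it with its set of true queries. We compare four families:
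$$\mathcal F_{\rm DAG}\subseteq\mathcal F_{\rm C}\subseteq\mathcal F_{\rm WG}\subseteq\mathcal F_{\rm G}.$$

- $\mathcal F_{\rm DAG}$ contains the d-separation profiles of DAGs on $V$.
- The *causal family* $\mathcal F_{\rm C}$ also allows any finite number of latent variables and of selection variables, the latter always conditioned on.
- The *weakly correlated Gaussian family* $\mathcal F_{\rm WG}$ contains the profiles realized by correlation matrices arbitrarily close to the identity.
- $\mathcal F_{\rm G}$ contains the profiles of all positive-definite correlation matrices.

Each pair of variables has its own source. A *form* selects one query for every pair. In each task the auditor issues one form and receives its $\binom n2$ binary answers $Z_q$.

**Assumption 1 (Pairwise reporting).** Tasks are independent, and their profiles follow an unknown law $\pi$ on $\mathcal F$ that does not depend on the form. Given the profile and the form, different sources report independently, and
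$$P(Z_q=1\mid Y)=\alpha_q+\gamma_qY_q. \tag{1}$$

Query $q$ thus has sensitivity $s_q=\alpha_q+\gamma_q$ and specificity $c_q=1-\alpha_q$. A *world* is $w=(\alpha,\gamma,\pi)$. It is *informative* if every $\gamma_q\ne0$; negative values are allowed. It is *interior* if, in addition, $0<s_q,c_q<1$ for all $q$ and $\pi$ has full support on $\mathcal F$. An *alias* of $w$ is any world over $\mathcal F$ with the same report law for every form. Aliases need not be informative or interior.

A set $A\subseteq Q$ is *transversal* if it has at most one query on each pair. Write $Y^A=\prod_{q\in A}Y_q$. A *transversal polynomial* is a linear combination of such monomials, including the constant $Y^\varnothing=1$. Two worlds are aliases exactly when they agree on $\mathbb E[Z^A]$ for every transversal $A$. We write $\mathbb E'$ for expectation in an alias $w'$. Given scalars $\lambda_e$ indexed by pairs, $\lambda^A$ is their product over the pairs used by $A$.

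## 4 STRUCTURAL CONSTRAINTS FOR REFERENCE-FREE CALIBRATION

We first describe the aliases that survive the constraints common to all four families. We then show that causal structure eliminates them and Gaussian structure does not.

### 4.1 Alias Geometry Under Shared CI Constraints

A *triangle* $(ijk|K)$, with $K$ disjoint from $\{i,j,k\}$ and $|K|\le r-1$, has sides $ij$, $ik$ and $jk$. For the side $f=ij$, put
$$x_f=Y_{(ij|K)},\qquad y_f=Y_{(ij|K\cup k)},\qquad d_f=x_f-y_f,$$
and likewise for the other sides. In all four families,
$$d_fx_g=d_fy_g=0\qquad\text{for distinct sides }f,g. \tag{2}$$
Call the triangle *unbalanced* under $\pi$ if:

1. its six queries hold simultaneously with positive probability; and
2. for each side $f$, some transversal polynomial $W$ using none of the three sides has $\mathbb E[d_fW]\neq0$.

**Proposition 1 (Reduction to one scalar per pair).** *Let $\mathcal F\subseteq\mathcal F_{\rm G}$, and let $w$ be informative with every triangle unbalanced. For each alias $w'$ there are nonzero scalars $\lambda_e$ such that*
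$$\alpha'_q=\alpha_q,\qquad \gamma'_q=\gamma_q/\lambda_e,\qquad \mathbb E'[Y^A]=\lambda^A\,\mathbb E[Y^A] \tag{3}$$
*for every query $q$ on pair $e$ and every transversal $A$.*

*Proof sketch.* An alias acts on each truth bit by an affine change of coordinates. Because it also satisfies (2), certain bilinear forms of moments have rank at most one. Unbalancedness then rules out every change except a common scaling of the queries on each pair. App. B gives the proof.

### 4.2 Global Calibration from Causal Structure

Call $\pi$ *excited* if it gives positive probability to the profile of every DAG on $V$ with at most three edges.

**Theorem 1 (Global causal calibration).** *Let $n\ge4$ and $r\ge1$. Let $w$ be an informative world over $\mathcal F_{\rm C}$ with $\pi$ excited. Then every alias over $\mathcal F_{\rm C}$ has the same sensitivity and specificity for every query. If $r=n-2$, it also has the same law $\pi$.*

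The theorem covers every interior world of every family between $\mathcal F_{\rm DAG}$ and $\mathcal F_{\rm C}$, including the ambient-DAG family of Anonymous (2027).

*Proof sketch.* Three queries involving a fourth variable can certify that $d_f\ge0$. This prevents cancellation in $\mathbb E[d_fW]$, so every triangle is unbalanced. Next, each spanning tree of a quartet carries a causal rule: three specified independences on the other pairs force an independence on some tree edge. Each rule gives an equation in the tree's three scalars. Since a graph or its complement is connected, a sign argument shows that the only common solution is $\lambda\equiv1$. See App. C.

**Remark 1 (Dependence within a source).** A laboratory might report on all its conditioning sets in each study, with arbitrarily dependent errors. As long as (1) holds and laboratories report independently, the auditor can extract the report law of any form by discarding answers. Theorem 1 therefore applies without a model of that dependence.

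### 4.3 Exact Gaussian Ambiguity and Replication Cost

**Theorem 2 (Exact Gaussian ambiguity).** *Let $n\ge3$. Take either $\mathcal F=\mathcal F_{\rm G}$ with $r=1$, or $\mathcal F=\mathcal F_{\rm WG}$ with any $r\ge1$.*

1. *At every interior world, each $\lambda\in\mathbb R^{\binom n2}$ sufficiently close to $\mathbf 1$ occurs in (3) for some interior alias.*
2. *At almost every interior world, every alias has the form (3).*

*Proof sketch.* In these families, every transversal set lies in a least feasible profile, and that profile uses no additional pair. Linear relations among transversal moments therefore only equate monomials on the same pairs. Scaling by $\lambda^A$ preserves them all. See App. D.

*Replicating* a pair means adding a second source that answers the same assigned query in each task. Its errors are conditionally independent and have their own unknown rates. Let $\mathsf C(\mathcal F)$ be the least number of pairs whose replication identifies all error rates at almost every interior world.

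**Corollary 1 (All-or-nothing replication).** *For $n\geq4$ and either Gaussian case of Theorem 2,*
$$\mathsf C(\mathcal F_{\rm DAG})=\mathsf C(\mathcal F_{\rm C})=0,\qquad \mathsf C(\mathcal F)=\binom n2 .$$

**Remark 2 (What the Gaussian auditor misses).** In the laboratory example, a Gaussian auditor generically learns the power of every test. It cannot separate how often a pair is independent from how often the laboratory recognizes that independence. Replicating five laboratories does not calibrate the sixth. A causal auditor needs no replication at all.

**Minimality.** For $n=3$ the four families coincide (Anonymous, 2027, Lemma 1). Theorem 2 then gives aliases with different sensitivities at every interior causal world. Thus $n\ge4$ cannot be weakened.

### 4.4 Finite Samples and Independent Errors

For a quartet $U$ and a disjoint set $K$, the *face* $(U|K)$ consists of the queries $(ij|K\cup L)\in Q$ with $\{i,j\}\cup L\subseteq U$. Choose one face for each query $(ij|M)$ as follows. If $|M|\ge2$, form $U$ from $i$, $j$ and two elements of $M$, and let $K=M\setminus U$. Otherwise take $K=\varnothing$ and any $U\supseteq\{i,j\}\cup M$. Each chosen face is a copy of $Q_{4,1}$ or $Q_{4,2}$.

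**Theorem 3 (Uniform estimation rate).** *There is an absolute constant $C$ with the following property. Let $n\ge4$ and let $w$ be a world over $\mathcal F_{\rm C}$ with all $|\gamma_q|\ge\eta>0$. On each chosen face, suppose that the profile of every four-variable DAG with at most three edges has probability at least $\eta$. Suppose that a fixed schedule asks every transversal subset of each such face in at least $R$ tasks. Then an estimator that fits each face separately satisfies, with probability at least $1-\varepsilon$,*
$$\max_{q\in Q}\big(|\hat s_q-s_q|+|\hat c_q-c_q|\big)\le C\eta^{-C}\sqrt{\frac{\log(|Q|/\varepsilon)}{R}} .$$

*Proof sketch.* The arguments for Proposition 1 and Theorem 1 also hold to first order. On a face, error rates are therefore Lipschitz functions of the moments. See App. E.

For example, draw each task's DAG with a uniformly random order and edge probability $1/n$. Any prescribed DAG with at most three edges appears on a given quartet, disconnected from the rest, with probability $\Omega(n^{-3})$. If the $|\gamma_q|$ are bounded below and sources report as in Remark 1, polynomially many tasks calibrate all $\binom n22^{n-2}$ tests.

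If errors within a pair are also independent, three variables suffice, even for Gaussians.

**Proposition 2 (Global identification with independent errors).** *Let $\mathcal F\subseteq\mathcal F_{\rm G}$. Suppose all six queries of a triangle are answered in every task through conditionally independent, informative channels. Suppose the all-true pattern has positive probability and $P(d_f\ne0)>0$ for each side $f$. Then all twelve error rates and the law of the six truth bits are globally identified.*

App. F proves this by factoring a determinant. It settles the global question left open by Proposition 3 of Anonymous (2027), with twelve channel parameters in place of four.

## 5 WORKED EXAMPLES

### 5.1 A three-variable alias

The eleven profiles on three variables are the empty profile, six singletons, three profiles in which both queries hold on exactly two sides, and the full profile. Let $\pi$ be uniform and fix a side $f$. For $0<\lambda<2$, define $\pi'$ by giving mass

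- $\lambda/11$ to each of the five profiles with a true query on $f$;
- $(2-\lambda)/11$ to each of the other five nonempty profiles;
- $1/11$ to the empty profile.

Under $\pi$, transversal moments of degrees one, two and three equal $4/11$, $2/11$ and $1/11$. Under $\pi'$, those involving $f$ are multiplied by $\lambda$ and the others are unchanged. With $\lambda=7/5$ and specificity $0.8$, sensitivities $0.9$ and $0.7$ on $f$ produce identical report laws.

### 5.2 A causal rule that Gaussians violate

Every causal profile satisfies
$$(il|\varnothing)\wedge(jl|\varnothing)\wedge(ij|k)\ \Longrightarrow\ (ik|\varnothing)\vee(jk|\varnothing)\vee(lk|\varnothing),$$
as shown in App. C. Now take correlations $\sigma_{ik}=\sigma_{jk}=\sigma_{lk}=1/2$, $\sigma_{ij}=1/4$ and $\sigma_{il}=\sigma_{jl}=0$. The Schur complement with respect to $k$ has positive diagonal and is strictly diagonally dominant, so the matrix is positive definite. All three premises hold and the conclusion fails.

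## 6 CONCLUSION

One answer per pair is enough for causal structure to determine the error rates of its own CI tests. Gaussian structure falls short by exactly one number per pair in the cases covered by Theorem 2.

The results require independence between sources and error rates that depend on a task only through the tested truth bit. Tests run on shared data can violate both conditions. The exponent in Theorem 3 is not explicit. Finally, for $r\ge2$, Theorem 2 shows that Theorem 1 fails over $\mathcal F_{\rm G}$, because its worlds are Gaussian and excited. We have not determined whether mixtures that also charge every profile in $\mathcal F_{\rm G}\setminus\mathcal F_{\rm WG}$ retain all $\binom n2$ free scalars.

## REPRODUCIBILITY STATEMENT

The appendices prove all results from the published facts listed in App. A and the three-variable classification recalled in Sec. 5.1. No claim rests on computation or simulation.

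# Appendix

## A PRELIMINARIES AND PROOF ROADMAP

We use four standard facts.

**(F1) Walks.** Fix a DAG with selection set $S$. Call a walk *$K$-open* if each interior occurrence of a vertex is a collider exactly when that vertex lies in $K\cup S$. Then $(ij|K)$ fails exactly when a $K$-open walk joins $i$ and $j$ (Koster, 2002). A shortest such walk meets $i$ and $j$ only at its ends.

**(F2) Graphoid properties.** Causal and regular-Gaussian independence models are compositional graphoids: they satisfy symmetry, decomposition, weak union, contraction, intersection and composition (Sadeghi & Lauritzen, 2014).

**(F3) Pairwise generation.** Every causal independence model is the separation model of a maximal ancestral graph (Richardson & Spirtes, 2002). In that graph, each nonadjacent pair is separated by its anteriors, excluding the pair itself. Any compositional graphoid containing these pairwise statements contains every separation of the graph (Sadeghi & Lauritzen, 2014).

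**(F4) Faithfulness.** Almost every linear Gaussian parameterization of a DAG is faithful (Spirtes et al., 2000). Taking small coefficients and noise variances near one, then marginalizing and conditioning, gives $\mathcal F_{\rm C}\subseteq\mathcal F_{\rm WG}$.

To obtain (2), suppose one query on side $ij$ and one on side $ik$ hold. Composition, contraction or intersection gives $X_i\perp\!\!\!\perp(X_j,X_k)\mid X_K$. All four queries on those sides then hold. So a true query on one side forces the two queries on another side to agree.

App. B feeds into Apps. C and D. App. E linearizes Apps. B and C. App. F is independent of the others.

## B PROOF OF THE REDUCTION TO PAIR SCALARS

*Proof of Prop. 1.* Fix a triangle, and let $f,g,h$ denote its sides in any order. The polynomials $W$ in the definition of unbalancedness form a vector space. Each of the three functionals $W\mapsto\mathbb E[d_fW]$ is nonzero, so one polynomial $W_*$ satisfies
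$$\delta_f:=\mathbb E[d_fW_*]\ne0\qquad\text{for all three sides.}$$

**The alias is informative.** Suppose $\gamma'_q=0$ for a query $q$ on side $f$ of the triangle. Then $Z_q$ is uncorrelated with every transversal polynomial in the reports on other pairs. Since $w$ is informative, $Y_q$ is likewise uncorrelated under $\pi$ with every transversal polynomial on other pairs. Apply this to $d_gW_*$. By (2), we get $\mathbb E[Y_q]\delta_g=0$, although both factors are nonzero. Every query lies in a triangle, so all $\gamma'_q\ne0$.

**Change of coordinates.** Define
$$T(Y)_q=\frac{\alpha_q-\alpha'_q}{\gamma'_q}+\frac{\gamma_q}{\gamma'_q}Y_q .$$
For a transversal polynomial $P$, computing the mean of $P\big((Z_q-\alpha'_q)/\gamma'_q\big)$ monomial by monomial in both worlds gives
$$\mathbb E'[P(Y)]=\mathbb E[P(T(Y))]. \tag{4}$$
Substitution by $T$ is a bijection on the transversal polynomials in any given set of pairs. Write the transformed coordinates on side $f$ as
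$$u_f=a_f+\nu_fx_f,\qquad v_f=\tilde a_f+\mu_fy_f,\qquad \nu_f\mu_f\ne0 .$$
With $b_f=a_f-\tilde a_f$ and $t_f=\nu_f-\mu_f$, their difference is
$$D_f:=u_f-v_f=b_f+t_fx_f+\mu_fd_f.$$

For $W\in\{1,W_*\}$, let
$$B(\phi,\psi)=\mathbb E[D_f\,\phi\,\psi\,W],$$
where $\phi$ is affine in $(x_g,y_g)$ and $\psi$ is affine in $(x_h,y_h)$. The alias satisfies (2). By (4), $B$ therefore vanishes when $\phi\in\{u_g,v_g\}$ or $\psi\in\{u_h,v_h\}$. Let $\ell_g$ be the linear functional with $\ell_g(1)=1$ and $\ell_g(u_g)=\ell_g(v_g)=0$. Then
$$B(\phi,\psi)=\kappa\,\ell_g(\phi)\,\ell_h(\psi),\qquad \kappa=B(1,1). \tag{5}$$
The true world also satisfies (2), so
$$B(d_g,x_h)=B(d_g,y_h)=0. \tag{6}$$

**Every $b_f$ is zero.** Take $W=W_*$. By (2), $B(d_g,1)=b_f\delta_g$ and $B(1,d_h)=b_f\delta_h$. If $b_f\ne0$, then (5) makes $\kappa$, $\ell_g(d_g)$ and $\ell_h(d_h)$ all nonzero. Hence $B(d_g,d_h)\ne0$, contradicting (6).

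**If $t_g=0$, then $a_h=0$.** In this case $D_g=\mu_gd_g$, and
$$0=\mathbb E[D_gu_hW_*]=\mu_ga_h\delta_g .$$

**Every $t_f$ is zero.** Suppose $t_f\neq0$ and take $W=1$. Then
$$B(x_g,x_h)=t_f\,\mathbb E[x_fx_gx_h]\ne0,$$
so $\kappa$, $\ell_g(x_g)$ and $\ell_h(x_h)$ are nonzero. Equation (6) gives $\ell_g(d_g)=0$. Thus $0=\ell_g(D_g)=t_g\ell_g(x_g)$, and $t_g=0$. The preceding step gives $a_h=0$. But then $0=\ell_h(u_h)=\nu_h\ell_h(x_h)$, a contradiction.

Consequently $a_f=\tilde a_f=0$ and $\nu_f=\mu_f$ on every side of every triangle. Any conditioning set can be reduced to $\varnothing$ by deleting one variable at a time, and each deletion takes place within a triangle. So $\gamma_q/\gamma'_q$ depends only on the pair of $q$. Equation (4) now gives (3). □

## C PROOF OF GLOBAL CAUSAL CALIBRATION

### C.1 A fourth variable unbalances every triangle

**Lemma 1 (Sign certificate).** *Let $(ijk|K)$ be a triangle, let $l\in V\setminus\{i,j,k\}$, and put $L=K\setminus\{l\}$. If a causal profile has*
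$$W:=Y_{(il|L)}\,Y_{(jl|L)}\,\big(1-Y_{(kl|L)}\big)=1,$$
*then $d_{ij}\ge0$.*

*Proof.* We must turn a $K$-open walk $\omega$ from $i$ to $j$ into a $(K\cup k)$-open one. The walk avoids $l$, since its segment up to the first visit to $l$ would contradict $(il|L)$. It is therefore $L$-open. If it also avoids $k$, we are done.

Otherwise let $\omega_i$ be its segment from $i$ to the first visit to $k$. Append an $L$-open walk from $k$ to $l$. Since $(il|L)$ holds and $k\notin L\cup S$, the junction must be a collider. So $\omega_i$ has an arrowhead at $k$. By symmetry, so does the segment from the last visit to $k$ onward to $j$. These two segments join to form a $(K\cup k)$-open walk. □

The DAG with edges $i\to k$, $j\to k$ and $l\to k$ has $W=d_{ij}=1$, whether or not $l\in K$. Excitation and Lemma 1 give $\mathbb E[d_{ij}W]>0$. The edgeless DAG makes all six queries true. Thus every triangle is unbalanced, and every alias satisfies (3).

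### C.2 One causal rule for each spanning tree

For a pair $e$, abbreviate $Y_{(e|\varnothing)}$ to $Y_e$. A spanning tree $\tau$ of a quartet is a star or a path. Assign it a set $H$ of queries on its three non-edges:

| Tree $\tau$ | Queries $H$ |
|---|---|
| Star with edges $ik,\ jk,\ lk$ | $(il\mid\varnothing),\ (jl\mid\varnothing),\ (ij\mid k)$ |
| Path with edges $ik,\ kl,\ lj$ | $(il\mid\varnothing),\ (kj\mid l),\ (ij\mid k)$ |

**Lemma 2 (Tree rules).** *Every causal profile satisfies*
$$Y^H\prod_{e\in\tau}(1-Y_e)=0. \tag{7}$$
*For each $e\in\tau$, some two-edge DAG has $Y^H=Y_e=1$ and $Y_f=0$ for both other edges $f\in\tau$.*

*Proof.* Suppose $H$ holds and all three tree pairs are dependent. Choose a shortest $\varnothing$-open walk for each tree pair.

For the star, $(il|\varnothing)$ forces the walks from $i$ and $l$ to collide at $k$. Likewise $(jl|\varnothing)$ forces the walks from $j$ and $l$ to collide there. The walks from $i$ and $j$ therefore join to a $\{k\}$-open walk, contradicting $(ij|k)$.

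For the path, call the walks $\omega_{ik},\omega_{kl},\omega_{lj}$. By $(il|\varnothing)$, the first two collide at $k$. By $(kj|l)$, the last two do not collide at $l$. Moreover $\omega_{lj}$ avoids $k$, since otherwise its segment from $k$ to $j$ would be $\{l\}$-open. The concatenation of all three walks thus meets $k$ once, as a collider, and is $\{k\}$-open. This contradicts $(ij|k)$.

For the second claim, use the following DAGs, with all other vertices isolated.

| Tree | $e$ | DAG |
|---|---|---|
| Star | $lk$ | $i\to k\to j$ |
| Star | $ik$ | $j\to k\leftarrow l$ |
| Star | $jk$ | $i\to k\leftarrow l$ |
| Path | $ik$ | $k\to l\to j$ |
| Path | $kl$ | $i\to k,\ \ l\to j$ |
| Path | $lj$ | $i\to k\leftarrow l$ |

□

### C.3 All scalars equal one

Fix a quartet. Applying (7) in each world and transferring moments by (3) gives, for every spanning tree $\tau$,
$$\Phi_\tau(\lambda):=\mathbb E\Big[Y^H\prod_{e\in\tau}(1-\lambda_eY_e)\Big]=0, \tag{8}$$
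$$\mathbb E'\Big[Y^H\prod_{e\in\tau}(1-Y_e/\lambda_e)\Big]=0. \tag{9}$$

First, no spanning tree has $\lambda_e>1$ on all its edges. For such a tree, the integrand in (9) would be nonnegative, and positive when all six of its queries hold. That event has positive probability under $\pi$, hence nonzero probability under $\pi'$ by (3).

The pairs with $\lambda_e>1$ therefore form a disconnected graph on the quartet. Its complement, formed by the pairs with $\lambda_e\le1$, is connected.

Second, no pair has $\lambda_e<1$. Such a pair would extend to a spanning tree whose scalars are all at most one. The integrand in (8) would then be nonnegative, and equal to $1-\lambda_e>0$ on the DAG from Lemma 2. That DAG has positive probability.

The pairs with $\lambda_e=1$ thus form a connected graph. Any pair $e$ lies in a spanning tree whose other two scalars equal one. For that tree, (7) and (8) give
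$$(1-\lambda_e)\,p_{\tau,e}=0,\qquad p_{\tau,e}:=\mathbb E\Big[Y^HY_e\prod_{f\in\tau\setminus e}(1-Y_f)\Big]>0 .$$
Hence $\lambda_e=1$. Every pair lies in a quartet, so $\alpha'=\alpha$ and $\gamma'=\gamma$.

### C.4 The task distribution

Let $r=n-2$ and $y\in\mathcal F_{\rm C}$. By (F2) and (F3), there is a transversal set $A\subseteq y$ such that every causal profile containing $A$ contains $y$. Therefore
$$\pi\{Y\supseteq y\}=\mathbb E[Y^A]=\mathbb E'[Y^A]=\pi'\{Y\supseteq y\}.$$
Downward induction on inclusion gives $\pi=\pi'$. This proves Theorem 1. □

## D PROOFS OF GAUSSIAN AMBIGUITY AND REPLICATION COST

### D.1 Least Gaussian profiles

**Lemma 3 (Least profiles).** *In either case of Theorem 2, every transversal set $A$ is contained in a least profile $y_A\in\mathcal F$. The sets $A$ and $y_A$ use the same pairs.*

*Proof.* Consider first $\mathcal F_{\rm G}$ with $r=1$. On correlation matrices, $(ij|\varnothing)$ means $\sigma_{ij}=0$ and $(ij|k)$ means $\sigma_{ij}=\sigma_{ik}\sigma_{jk}$. Form a directed graph on pairs, with arcs from $ij$ to $ik$ and $jk$ whenever $(ij|k)\in A$. Call a pair *free* if $A$ does not use it. Call it *null* if it can reach, in zero or more steps, a directed cycle or a pair whose marginal query is in $A$.

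Let a positive-definite correlation matrix satisfy $A$, and put $\rho=\max_e|\sigma_e|<1$. Each arc $e\to f$ gives $|\sigma_e|\le\rho|\sigma_f|$, so all null entries vanish. The remaining pairs have no arcs to null pairs and induce an acyclic graph. Recursion expresses their entries as monomials of positive degree in the vector $t$ of free entries. Thus every solution belongs to one polynomial family $\Sigma(t)$.

Conversely, $\Sigma(t)$ satisfies the equations of $A$ for all $t$, because a null pair with outgoing arcs has a null out-neighbor. It is positive definite for small $t$. Each query is a polynomial equation in $t$. At a generic small $t$, only the equations that hold identically are satisfied. This gives the least profile.

Now consider $\mathcal F_{\rm WG}$. Extend $A$ to a form $\{(ij|K_{ij})\}$. The map from a correlation matrix to the partial covariances
$$\sigma_{ij}-\Sigma_{iK_{ij}}\Sigma_{K_{ij}K_{ij}}^{-1}\Sigma_{K_{ij}j}$$
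is analytic, and its derivative at the identity matrix is the identity map. It is therefore a chart onto a small ball. In this chart, $A$ defines a coordinate slice of the ball, and every profile in $\mathcal F_{\rm WG}$ containing $A$ is realized on that slice. By analyticity, each query holds either on the whole slice or on a subset of measure zero. Points outside these subsets occur arbitrarily close to the identity and realize the least profile.

Finally, let $e$ be a pair unused by $A$. The DAG whose only edge is $e$ satisfies $A$ and fails every query on $e$. Its profile contains $y_A$, so $y_A$ does not use $e$. □

### D.2 Proof of Theorem 2

For a signed measure $\pi$ on $\mathcal F$, put $M_y=\pi\{Y\supseteq y\}$ for $y\in\mathcal F$. The map $\pi\mapsto M$ is a linear bijection, since it is unitriangular with respect to inclusion. Lemma 3 gives $\mathbb E[Y^A]=M_{y_A}$.

Replace each $M_{y_A}$ by $\lambda^AM_{y_A}$ and leave all other coordinates unchanged. This is well defined, because $y_A$ determines the pairs used by $A$. The resulting signed measure $\pi^\lambda$ has total mass one, by the case $A=\varnothing$. It depends continuously on $\lambda$ and equals $\pi$ at $\lambda=\mathbf 1$.

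For $\lambda$ near $\mathbf 1$, it is therefore a probability law with full support, and $\alpha'_q=\alpha_q$, $\gamma'_q=\gamma_q/\lambda_e$ define interior channels. In both worlds,
$$\mathbb E\prod_{q\in A}(Z_q-\alpha_q)=\Big(\prod_{q\in A}\gamma_q\Big)M_{y_A}$$
for every transversal $A$. They are aliases, which proves item 1.

For item 2, each equation $\mathbb E[d_f]=0$ cuts out a measure-zero subset of the simplex of laws. Outside their finite union, every triangle of an interior world is unbalanced with $W=1$. Proposition 1 applies. □

### D.3 Proof of Corollary 1

The causal costs are zero by Theorem 1.

In the Gaussian cases, suppose pair $e$ is not replicated. Use the construction above with $\lambda_e\ne1$ and all other scalars equal to one, keeping the other sources' channels fixed. Since $Y_q^2=Y_q$, the conditional mean of any product of their reports is a transversal polynomial avoiding $e$. The mean of that product is unchanged, and so is its mean after multiplication by $Z_q-\alpha_q$ for $q$ on $e$. The alias survives, so every pair must be replicated.

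Conversely, replicate every pair, and mark the second sources by tildes. At almost every interior world, Proposition 1 applies to each set of sources. Both sets have the same scalars, namely $\lambda_e=\mathbb E'[Y_q]/\mathbb E[Y_q]$. Comparing the mean of $(Z_q-\alpha_q)(\tilde Z_q-\tilde\alpha_q)$ in the two worlds gives
$$\gamma_q\tilde\gamma_q\,\mathbb E[Y_q]=\gamma_q\tilde\gamma_q\,\mathbb E[Y_q]/\lambda_e .$$
Thus $\lambda_e=1$ for every pair. □

## E PROOF OF THE ESTIMATION RATE

Restricting a causal profile to a face $(U|K)$ gives a causal profile on $U$: treat $K$ as selected and the other variables outside $U$ as latent. We may therefore work first with the two fixed query sets $Q_{4,1}$ and $Q_{4,2}$.

### E.1 First-order rigidity

Fix a basis of the transversal polynomials that vanish on $\mathcal F_{\rm C}$. For a coordinatewise affine map $T$, let $G_\pi(T)$ list the values $\mathbb E[P(T(Y))]$ over that basis. Then $G_\pi(\mathrm{id})=0$.

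**Lemma 4.** *If $\pi$ is excited, the derivative of $G_\pi$ at the identity is injective.*

*Proof.* Use the notation of App. B, with dots for the components of a direction in the kernel. Differentiate the relation for $P=d_fx_g\psi W$ and simplify by (2):
$$\mathbb E[(\dot b_f+\dot t_fx_f)\,x_g\psi W]+\dot a_g\,\mathbb E[d_f\psi W]=0. \tag{10}$$
The same equation holds with $y_g,\dot{\tilde a}_g$ in place of $x_g,\dot a_g$. Subtracting the two, with $\psi=1$ and $W=W_*$, gives
$$\dot b_f\delta_g+\dot b_g\delta_f=0 .$$
The three numbers $\dot b_f/\delta_f$ have pairwise sums zero, so they vanish. Next, (10) with $\psi=x_h$ and $W=1$ gives $\dot t_f=0$. With $\psi=1$ and $W=W_*$, it then gives $\dot a_g=0$.

Only pair scalings $\dot\lambda_e$ remain. The polynomial in (7) contributes $\lambda^H\Phi_\tau(\lambda)$, whose derivative gives
$$\sum_{e\in\tau}p_{\tau,e}\dot\lambda_e=0\qquad\text{for every spanning tree }\tau .$$
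All coefficients are positive. The pairs with $\dot\lambda_e>0$ cannot contain a spanning tree, so those with $\dot\lambda_e\le0$ form a connected graph. A pair with $\dot\lambda_e<0$ would extend within that graph to a tree with negative sum. Hence all $\dot\lambda_e\ge0$, and the equations force them to vanish. □

### E.2 Proof of Theorem 3

Let $\mathcal W$ be the compact set of all causal worlds on a face. Let $\mathcal W_\eta$ be the compact subset satisfying the theorem's two lower bounds. Write $\theta=(\alpha,\gamma)$, and let $m(w)$ be the vector of transversal report moments. We claim that, in maximum norm,
$$\|\theta-\theta'\|\le\Lambda(\eta)\,\|m(w)-m(w')\|\qquad(w\in\mathcal W_\eta,\ w'\in\mathcal W) \tag{11}$$
for some finite $\Lambda(\eta)$.

By Lemma 4, compactness and Taylor's theorem, there is $c>0$ such that $\|G_\pi(T)\|\ge c\|T-\mathrm{id}\|$ whenever $w\in\mathcal W_\eta$ and $\|T-\mathrm{id}\|\le c$. Suppose $\|\theta-\theta'\|$ is below a sufficiently small threshold depending on $\eta$. Then all $|\gamma'_q|\ge\eta/2$, and the map $T$ of App. B has $\|T-\mathrm{id}\|$ comparable to $\|\theta-\theta'\|$.

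Each entry of $G_\pi(T)$ is the mean under $w$ of $P((Z-\alpha')/\gamma')$. The mean of the same polynomial under $w'$ is zero, and its coefficients are bounded in terms of $\eta$. This proves (11) below the threshold. At or above the threshold, Theorem 1 and compactness bound $\|m(w)-m(w')\|$ away from zero. The claim follows.

The least nonnegative constant $\Lambda(\eta)$ in (11) is nonincreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially at infinity (Bochnak et al., 1998, Ch. 2). Applying this in the variable $1/\eta$ gives $\Lambda(\eta)\le C_0\eta^{-C_0}$. The constant is absolute because there are only two face models.

On each chosen face, select a world in $\mathcal W$ whose moments are nearest to the empirical moments. Estimate each query's error rates from its chosen face. A face has at most $5^6$ transversal subsets, and there are at most $|Q|$ chosen faces. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon$ every empirical moment is within
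$$\sqrt{\frac{\log(2\cdot5^6|Q|/\varepsilon)}{2R}}$$
of its mean. Each fitted moment vector is then within twice that distance of the true one. Equation (11) completes the proof. □

## F GLOBAL IDENTIFICATION WITH INDEPENDENT ERRORS

*Proof of Prop. 2.* A Gaussian profile restricts on a triangle to one of the eleven patterns in Sec. 5.1. For each side, regard the law of its two reports as a $2\times2$ matrix. Let $e_0$ and $e_2$ be these laws when its truths are $00$ and $11$. Let $e_1$ be the sum of its laws under $10$ and $01$, weighted by the probabilities of the corresponding singleton patterns.

The four conditional laws form a basis, because both channels are invertible. The weights in $e_1$ are not both zero. Hence $e_0,e_1,e_2$ are linearly independent.

Writing tensor products by juxtaposition, with position indicating the side, the law of all six reports is
$$p_0\,e_0e_0e_0+e_1e_0e_0+e_0e_1e_0+e_0e_0e_1+p_1\,e_0e_2e_2+p_2\,e_2e_0e_2+p_3\,e_2e_2e_0+p_4\,e_2e_2e_2,$$
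where the $p_i$ are pattern probabilities and $p_4>0$. Apply a linear functional $\xi$ to the first factor, and put $\xi_i=\xi(e_i)$. In the vectors $e_0,e_1,e_2$ of the other two sides, the result has coefficient matrix
$$\begin{pmatrix}p_0\xi_0+\xi_1&\xi_0&p_2\xi_2\\ \xi_0&0&0\\ p_3\xi_2&0&p_1\xi_0+p_4\xi_2\end{pmatrix},$$
with determinant $-\xi_0^2(p_1\xi_0+p_4\xi_2)$. So every $3\times3$ minor of the observable $4\times4$ matrix is a constant multiple of
$$\xi(e_0)^2\,\xi(p_1e_0+p_4e_2),$$
and at least one multiple is nonzero.

Any alias factors that same minor in terms of its own primed quantities. By unique factorization, $e'_0$ is proportional to $e_0$, and $p'_1e'_0+p'_4e'_2$ is a nonzero multiple of $p_1e_0+p_4e_2$. Normalization gives $e'_0=e_0$. It follows that $e'_2=ae_0+be_2$ with $b\ne0$.

Conditional independence makes $e'_2$ a rank-one matrix. Invertibility of the true channels makes $ae_0+be_2$ rank two whenever $ab\neq0$. Hence $a=0$, and normalization gives $e'_2=e_2$.

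The marginals of $e_0$ and $e_2$ determine the side's four error rates. The same argument applies to the other sides. Inverting the six channels then recovers the law of the truth bits. □
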